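# Submodularity in Walkability Optimization: A Counter-Example, a Corrected Theorem, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Walkability Optimization asks where new amenities should be placed so that residents can reach them on foot. The main theorem of Huang and Khalil (2023) states that its objective is submodular when residents use only the nearest amenity of each type. We show that this statement is false, so it has no proof at full strength: one resident and two new amenities give a counter-example for the original score function. We then prove a sharp replacement with a single chain of two inequalities. The objective is submodular if there is one amenity type, or if no resident's current weighted walking distance exceeds 1800m. Up to 2400m, diminishing returns hold with a factor of 14/51. Beyond 2400m, no positive factor holds in general. Both thresholds and the factor are best possible. The greedy guarantee that Huang and Khalil derive from their theorem remains valid.

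## 1 Introduction

A city can shorten everyday trips by converting underused land into grocery stores, schools and restaurants. Huang and Khalil (2023) model this decision as a combinatorial problem, WalkOpt. Each resident's distances to the different amenity types are averaged, and a decreasing function turns that average into a score. Their Theorem 1 asserts that the mean score is submodular in the *SingleChoice* case, where only the nearest instance of each type counts. Its proof divides the residents into groups and rearranges the resulting sums.

Our aim was to simplify that proof, but the statement itself needs correction. Amenities of different types can be complements: a new restaurant can move a resident from the flat tail of the score curve to its steep middle, where a new grocery store earns more points. We therefore give a short proof of what is true, and show that its thresholds cannot be improved.

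**Contributions:**

1. We refute the theorem as stated and identify the step at which its proof fails (Section 3.1).
2. We prove a corrected theorem directly from the definitions. One argument covers a single type with any non-increasing score, several types with a concave score, and the loss when concavity fails (Section 3.2).
3. We show that the result is tight for every choice of positive amenity weights (Section 3.3), and that its multi-type part extends to depth of choice (Section 3.4).

## 2 Problem Formulation

We use the model and notation of Huang and Khalil (2023). There are finite sets $N$ of residential locations, $M$ of candidate locations and $A$ of amenity types. The existing instances of type $a$ form the set $L_a$, and $d_{ij}\ge 0$ is the walking distance from $i$ to $j$.

Let $\bar M$ contain one copy of each candidate location per unit of capacity. A solution is a subset of $V=A\times\bar M$, where $(a,m)$ stands for building type $a$ at $m$. It is feasible if it uses each copy at most once and builds at most $k_a$ instances of each type $a$.

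### Building Blocks

**Walkability Score.** A score is a non-increasing function $f\colon[0,\infty)\to[0,\infty)$. The piecewise-linear (PWL) WalkScore of Huang and Khalil (2023, Appendix E) joins the points $(0,100)$, $(400,95)$, $(1800,10)$ and $(2400,0)$, and is zero afterwards. Its rate of decrease $\rho=-f'$ is:

| Distance (m) | 0–400 | 400–1800 | 1800–2400 | above 2400 |
|---|---|---|---|---|
| $\rho$ | $1/80$ | $17/280$ | $1/60$ | $0$ |

**Weighted Walking Distances.** The types have weights $w_a>0$ that sum to 1. For $S\subseteq V$, let $D_{ia}^S$ be the distance from $i$ to the nearest member of $L_a\cup\{m:(a,m)\in S\}$, and put

$$l_i^S=\sum_{a\in A}w_aD_{ia}^S. \tag{1}$$

If $L_a$ is empty, we give it a dummy instance at distance $D^\infty=2400$ from every resident. Any other finite value would serve in our proofs, and our counter-examples use no dummies.

We write $R=\max_{i\in N}l_i^\emptyset$ for the largest weighted distance before anything is built. Thus $l_i^S\le R$ for all $i$ and $S$.

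**Objective Function.** The quantity to be maximized is

$$F(S)=\frac1{|N|}\sum_{i\in N}f(l_i^S). \tag{2}$$

## 3 Theoretical Properties

Write $\Delta_F(e|S)=F(S\cup\{e\})-F(S)$. The function $F$ is *submodular* if $\Delta_F(e|S)\ge\Delta_F(e|T)$ whenever $S\subseteq T\subseteq V$ and $e\in V\setminus T$. Theorem 1 of Huang and Khalil (2023) claims this for (2) with the PWL WalkScore and any number of types.

### 3.1 No Submodularity with Multiple Amenity Types

**Proposition 1.** *There is a SingleChoice instance with the PWL WalkScore on which $F$ is not submodular.*

*Proof.* Give groceries, restaurants and schools the weights $3/7$, $3/7$ and $1/7$. These are the normalized category totals in Huang and Khalil (2023, Appendix D). Take a star network with a single resident at its centre. Its leaves are an existing grocery store and an existing restaurant at 2360m, an existing school at 1380m, and two candidate locations at 1380m. All budgets and capacities are 1.

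Let $e$ build a grocery store at one candidate location, and let $e'$ build a restaurant at the other. The following four solutions are feasible:

| Solution | $\emptyset$ | $\{e\}$ | $\{e'\}$ | $\{e,e'\}$ |
|---|---|---|---|---|
| Weighted distance | 2220 | 1800 | 1800 | 1380 |
| $F$ | 3 | 10 | 10 | 35.5 |

Hence $\Delta_F(e|\emptyset)=7<25.5=\Delta_F(e|\{e'\})$. ∎

The original proof introduces a quantity $u$, the weighted distance under $S$ to all types other than that of $e$. It then uses the same $u$ under $T$. This is justified when $T\setminus S$ contains only the type of $e$, but not in general. In the example, $u=8460/7$ under $S=\emptyset$ and $u=5520/7$ under $T=\{e'\}$.

### 3.2 Submodularity in the SingleChoice Case

A resident's gain from a new amenity is the drop of $f$ across an interval of distances. As the solution grows, this interval shortens and slides to the left. Shortening cannot increase the drop, so only sliding needs a hypothesis. For $\gamma\in[0,1]$, consider the condition

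$$f(y)-f(y+\delta)\ \ge\ \gamma\,\bigl(f(x)-f(x+\delta)\bigr)\qquad\text{whenever }0\le x\le y\le y+\delta\le R. \tag{3}$$

Every score satisfies (3) with $\gamma=0$. A score that is concave on $[0,R]$ satisfies it with $\gamma=1$.

**Theorem 1.** *Let $f$ be non-increasing, $S\subseteq T\subseteq V$, and $e=(a,m)\in V\setminus T$.*

*(a) If (3) holds, then $\Delta_F(e|S)\ge\gamma\,\Delta_F(e|T)$. In particular, $F$ is submodular when $f$ is concave on $[0,R]$.*

*(b) If every element of $T\setminus S$ has type $a$, then $\Delta_F(e|S)\ge\Delta_F(e|T)$. In particular, $F$ is submodular when $|A|=1$.*

*Proof.* Fix a resident $i$, and put $x=l_i^{T\cup\{e\}}$ and $y=l_i^{S\cup\{e\}}$. Adding $e$ to a solution $X$ lowers $l_i^X$ by

$$\delta_X=w_a\max\{0,\;D_{ia}^X-d_{im}\}.$$

Nearest distances cannot increase as a solution grows, so $x\le y$ and $0\le\delta_T\le\delta_S$. Also $y+\delta_S=l_i^S\le R$. Monotonicity of $f$, followed by (3), gives

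$$\underbrace{f(y)-f(y+\delta_S)}_{\text{gain of }i\text{ under }S}\ \ge\ f(y)-f(y+\delta_T)\ \ge\ \gamma\,\underbrace{\bigl(f(x)-f(x+\delta_T)\bigr)}_{\text{gain of }i\text{ under }T}. \tag{4}$$

Averaging over $i$ proves (a).

In case (b), the second step of (4) is an equality with $\gamma=1$. This is clear if $\delta_T=0$. Otherwise $m$ is the nearest instance of type $a$ under both $S\cup\{e\}$ and $T\cup\{e\}$, and the other types agree, so $x=y$. ∎

**Corollary 1.** *For the PWL WalkScore and all $S\subseteq T\subseteq V$ and $e\in V\setminus T$, we have $\Delta_F(e|S)\ge\gamma(R)\,\Delta_F(e|T)$, where*

$$\gamma(R)=\begin{cases}1 & R\le 1800,\\ 14/51 & 1800<R\le 2400,\\ 0 & R>2400.\end{cases}$$

*Proof.* The rate $\rho$ is non-negative, and it is non-decreasing below 1800. Below 2400 it decreases only once, by the factor $(1/60)/(17/280)=14/51$. So, for $x,y,\delta$ as in (3), we have $\rho(y+s)\ge\gamma(R)\rho(x+s)$ for almost all $s\in[0,\delta]$. Integrating gives (3), and Theorem 1(a) applies. ∎

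The condition $R\le1800$ is easy to check in practice. It says that every residential location currently scores at least 10 out of 100.

### 3.3 Tightness

Neither different weights nor a different score curve can restore the original statement.

**Theorem 2.** *Fix at least two amenity types, any positive weights that sum to 1, and a bound $B>0$.*

*(a) For the PWL WalkScore, $\gamma(B)$ is the largest $\gamma\in[0,1]$ such that $\Delta_F(e|S)\ge\gamma\,\Delta_F(e|T)$ holds for all $S\subseteq T$ and $e\notin T$ in all instances with $R\le B$.*

*(b) A continuous score makes $F$ submodular on all instances with $R\le B$ if and only if it is concave on $[0,B]$.*

*(c) A continuous score that makes $F$ submodular on all instances is constant.*

The proof varies the distances in Proposition 1 and appears in Appendix A.

### 3.4 Submodularity with Depth of Choice

With *depth of choice*, a type $a$ contributes $\sum_{p=1}^{r}w_a^pD_{ia}^{p,S}$ to (1). Here $D_{ia}^{p,S}$ is the distance to the $p$th nearest instance, and $r$ may depend on $a$. We pad $L_a$ with dummies at distance $D^\infty$ until it has at least $r$ members.

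**Proposition 2.** *If $w_a^1\ge\dots\ge w_a^r\ge0$ for every type $a$, then Theorem 1(a) and Corollary 1 also hold with depth of choice.*

Only the formula for $\delta_X$ changes; see Appendix B. The restaurant weights used by Huang and Khalil satisfy this hypothesis.

Their own counter-example for depth of choice (their Appendix B) is consistent with Proposition 2. There, a new restaurant lowers the weighted distance from 1950 to 1746.11 under $S$, and from 1938 to 1734.11 under $T$. The two reductions are equal, and both cross 1800. That violation therefore comes from the same bend in the score curve as Proposition 1.

## 4 Models and Algorithms

The integer and constraint programming models of Huang and Khalil do not rely on submodularity. Their only approximation guarantee concerns the greedy algorithm with one amenity type, and Theorem 1(b) is enough to justify it.

In that case the only constraint is $|S|\le k_a$, and $G=F-F(\emptyset)$ is non-decreasing and submodular with $G(\emptyset)=0$. For any such function, $k_a$ greedy steps attain at least $(1-1/\mathrm{e})\max_{|S|\le k_a}G(S)$ (Nemhauser, Wolsey, and Fisher 1978). Since $F(\emptyset)\ge0$, the same ratio holds for $F$.

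## 5 Related Work

### Walkability Optimization

The model and its encoding as a set function are due to Huang and Khalil (2023). Their argument is a valid, longer proof of Theorem 1(b). Their depth-of-choice example is the closest precedent for Proposition 1. We know of no earlier correction of their SingleChoice theorem.

### Facility Location and Concave Composition

Submodularity for one facility type is classical (Frieze 1974; Nemhauser, Wolsey, and Fisher 1978). It has a one-line proof, given for general distance decay by He, Cheng, and Dong (2026, Theorem 3.3). We claim no improvement on that special case.

It is also well known that a non-decreasing concave function of a monotone submodular function is submodular; see Bilmes and Bai (2017, Theorem 5.4). Combined with the classical result, this rule yields the concave case of Theorem 1(a). The two steps of (4) come from the standard proof of the rule, as written out, for example, by Taus, Tsai, and Andrews (2026, Theorem II.6).

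Our adjustment is to hold fixed the endpoint reached *after* adding $e$, whereas that proof holds fixed the endpoint before it. With this choice, the same line also proves the single-type case without concavity, so the two results need no separate lemmas.

The best factor $\gamma$ for a set function is its diminishing-return ratio (Kuhnle et al. 2018). Submodularity of ranked sums with non-increasing weights, which Appendix B reproves, was shown by Skowron, Faliszewski, and Lang (2016).

## 6 Conclusion and Discussion

The SingleChoice objective of WalkOpt is not submodular in general. With several amenity types, concavity of the score over the relevant distances is exactly what guarantees submodularity. For the PWL WalkScore, this means weighted distances of at most 1800m. We have not checked which of the Toronto instances of Huang and Khalil meet this condition.

If submodularity is needed on every instance, one can change the model by scoring each type before averaging:

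$$\tilde F(S)=\sum_{a\in A}w_a\cdot\frac1{|N|}\sum_{i\in N}f(D_{ia}^S).$$

Each summand is a positive multiple of a single-type objective. Theorem 1(b) therefore makes $\tilde F$ submodular for any number of types and any non-increasing score. This is a different objective from (2), and its optimal allocations may differ.

## Appendix A: Proof of Tightness

Choose distinct types $a,b$ and numbers $0<\delta<t$. Build a star with one resident at its centre and the following leaves:

- two candidate locations $m,m'$ at distance $t-\delta$;
- an existing instance of $a$ at distance $t-\delta+\delta/w_a$;
- an existing instance of $b$ at distance $t-\delta+\delta/w_b$;
- an existing instance of every other type at distance $t-\delta$.

The weights sum to 1, so $R=t+\delta$. Each of $e=(a,m)$ and $e'=(b,m')$ lowers the weighted distance by exactly $\delta$, whether or not the other is present. Therefore

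$$\Delta_F(e|\emptyset)=f(t)-f(t+\delta),\qquad \Delta_F(e|\{e'\})=f(t-\delta)-f(t). \tag{5}$$

**(a)** The factor $\gamma(B)$ is valid by Corollary 1, because $\gamma(R)\ge\gamma(B)$ and gains are non-negative. For $B\le1800$ there is nothing more to prove.

For $1800<B\le2400$, take $t=1800$ and $\delta=B-1800$. The gains in (5) are $\delta/60$ and $17\delta/280$, whose ratio is $14/51$.

For $B>2400$, take $t=2400$ and $\delta=\min\{600,B-2400\}$. The gains are $0$ and $\delta/60>0$.

**(b)** Concavity is sufficient by Theorem 1(a). Conversely, submodularity and (5) give $2f(t)\ge f(t-\delta)+f(t+\delta)$ whenever $0<t-\delta<t+\delta\le B$. Thus $f$ is midpoint concave on $(0,B]$, and continuity makes it concave on $[0,B]$.

**(c)** By (b), $f$ is concave on $[0,\infty)$. If it is not constant, then $f(x)>f(y)$ for some $x<y$. Concavity gives

$$f\bigl(y+n(y-x)\bigr)\le f(y)-n\bigl(f(x)-f(y)\bigr)\qquad\text{for all }n\ge1.$$

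For large $n$ this contradicts $f\ge0$. ∎

## Appendix B: Proof for Depth of Choice

Fix a resident $i$, an element $e=(a,m)$, and a solution $X$ that does not contain $e$. Set $w_a^p=0$ for $p>r$. Let $n_X(s)$ count the instances of type $a$ under $X$, including existing ones and dummies, at distance at most $s$ from $i$.

We have $D_{ia}^{p,X}>s$ exactly when $p>n_X(s)$, so

$$\sum_{p=1}^r w_a^pD_{ia}^{p,X}=\int_0^\infty\sum_{p>n_X(s)}w_a^p\;ds.$$

Adding $e$ raises $n_X(s)$ by one for $s\ge d_{im}$ and leaves it unchanged otherwise. It therefore lowers $l_i^X$ by

$$\delta_X=\int_{d_{im}}^\infty w_a^{\,n_X(s)+1}\,ds,$$

where the superscript is a rank. If $S\subseteq T$, then $n_S\le n_T$. Since the weights are non-negative and non-increasing in the rank, $0\le\delta_T\le\delta_S$. No ranked distance increases as a solution grows, so $l_i^{T\cup\{e\}}\le l_i^{S\cup\{e\}}$ and $l_i^S\le R$ still hold.

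These are the only facts about distances used in (4). Theorem 1(a) and Corollary 1 follow as before. ∎
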